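# Deep Exploration by Assumed Density Backups

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Q-learning methods such as ADFQ keep an independent Gaussian belief on each action value and act on fresh samples at every step. Such exploration is widely regarded as shallow, since per-step sampling can take exponential time even with exact marginal posteriors. In this paper, we show that projecting the maximum of the beliefs onto a Gaussian removes this obstacle. Suppose that the beliefs account for one-step estimation errors, inflated by $3+\sqrt{2\log H}$ for horizon $H$. Then, in every episodic MDP, per-step Thompson sampling satisfies a regret inequality of the same form as optimism. The overhead is polylogarithmic when the projection is statistical linearization, with a further factor $\sqrt H$ for moment matching. The inflation $\sqrt{2\log H}$ is a sharp threshold for this inequality, and the factor $\sqrt H$ is tight up to logarithms. As consequences, we obtain a model-free algorithm with minimax leading regret $\tilde O(\sqrt{H^3SAK})$ and an algorithm for linear MDPs with regret $\tilde O(\sqrt{d^3H^4K})$. Neither uses reward bonuses, optimistic initial means, or noise shared across time steps.

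## 1 Introduction

Bayesian reinforcement learning (RL) uses uncertainty about values to decide where to explore. Its cheapest form stores one belief per state-action pair, samples the beliefs at the current state, and takes the best sampled action [1]. Assumed Density Filtering Q-learning (ADFQ), due to Jeong, Zhang, Pappas and Lee [2], also uses the uncertainty in the value update. Its target is the random variable $\max_b Q_{s',b}$, and a projection keeps the beliefs Gaussian. Gaussian approximations of a maximum go back to Clark [3] and are also used in tree search [4]. The experiments in [2] are encouraging, but its theory concerns the limit of vanishing variances and does not address exploration.

Later work gives reasons to doubt that such an agent can explore. Janz et al. [5] showed that factorized symmetric beliefs with a common center at each state follow a given sequence of $H$ actions with probability at most $2^{-H}$. This holds even when variances are propagated as in [6]. Tarbouriech et al. [7] exhibit the same failure for exact marginal posteriors.

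Provably efficient methods therefore add another mechanism. Some commit to one sampled value function for a whole episode [8, 9]. Others add an uncertainty bonus [7, 10] or take an optimistic statistic of an ensemble [11, 12, 13]. The closest result is that of Agrawal, Agrawal and Azati [14], who do act on independent Gaussian samples. They replace the natural target by an optimistic maximum of repeated samples in order to carry out their analysis.

In this paper, we prove that the Gaussian projection of the maximum is itself a mechanism for deep exploration. The proof rests on two inequalities which say that the projection exchanges variance for mean. Uncertainty that is lost in a backup reappears in the mean, so distant opportunities are not forgotten. Conversely, the mean rises only when uncertainty is lost, so overestimation cannot accumulate.

Together, these give a regret inequality that holds on any state space and for any estimation procedure with valid one-step error bounds (Theorem 1). We show that it is sharp in two respects (Theorem 3) and apply it to tabular and linear MDPs (Theorems 2 and 4). The tabular bound improves the leading term $\tilde O(\sqrt{H^5SAK})$ in the main theorems for earlier model-free sampling methods [11, 12, 14] by a factor $H$.

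## 2 Background

### 2.1 Assumed Density Filtering

An assumed density filter replaces an intractable distribution by a Gaussian after each step. For a function $f(Z)$ of a standard Gaussian vector, there are two classical choices. *Moment matching* (MM) keeps the mean and variance of $f(Z)$. *Statistical linearization* (LIN) replaces $f$ by its best affine approximation in mean square [15]. Both preserve the mean. We write $\phi$ and $\Phi$ for the standard Gaussian PDF and CDF.

### 2.2 Episodic MDPs

An MDP has horizon $H$, a measurable state space, and at most $A$ actions per state. The rewards $r_h(s,a)\in[0,1]$ are deterministic. They and the transition kernels $P_h$ are unknown. We write $P_hf(s,a)$ for the expectation of $f$ at the next state. The optimal values satisfy
$$Q_h^*=r_h+P_hV^*_{h+1},\qquad V_h^*(s)=\max_aQ_h^*(s,a),\qquad V^*_{H+1}=0.$$
An agent that follows policies $\pi^1,\dots,\pi^K$ has regret
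$$\mathrm{Reg}(K)=\mathbb E\sum_{k\le K}\big(V_1^*-V_1^{\pi^k}\big)(s_1^k).$$
The symbols $\tilde O$ and $\lesssim$ hide universal constants and polylogarithmic factors.

## 3 Thompson Sampling with Assumed Density Backups

### 3.1 Beliefs and Their Backup

Fix a step and a state. The belief on action $a$ is $Q_a=\mu_a+\sigma_aZ_a$, where $\sigma_a\ge0$ and the $Z_a$ are independent standard Gaussians. *Thompson sampling* (TS) draws fresh $Z_a$ and plays $\hat a=\arg\max_aQ_a$, with ties broken in a fixed order. Define
$$M=\max_aQ_a,\qquad \pi_a=\Pr(\hat a=a),\qquad m=\mathbb EM,\qquad g=m-\sum_a\pi_a\mu_a .$$
Since $m\ge\max_a\mu_a$, the *gain* $g$ is nonnegative.

The *assumed density backup* replaces $M$ by $\mathcal N(m,w^2)$. Gaussian integration by parts gives $\mathbb E[MZ_a]=\pi_a\sigma_a$, so the two projections have
$$w_{\rm MM}^2=\operatorname{Var}M,\qquad w^2_{\rm LIN}=\sum_a\pi_a^2\sigma_a^2 .$$
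In particular, $\pi_a\sigma_a\le w_{\rm LIN}\le w_{\rm MM}$. These quantities require only one-dimensional integrals, which we assume are evaluated exactly.

### 3.2 Exchange of Variance and Mean

Set
$$\kappa=3+\sqrt{2\log H},\qquad \lambda_h=\kappa-1+\frac{h-1}{H}\quad(1\le h\le H+1).$$
Let $L\ge\max\{2,\log(AH)\}$. We call the exponent $p=2$ *admissible* for both projections, and $p=L/(L-1)$ admissible for LIN. All proofs are in the Appendix.

**Lemma 1.** *For either projection, every action $a$ and every $h\le H$,*
$$\mu_a+\frac{\sigma_a}{\lambda_{h+1}}\le m+\frac{\pi_a\sigma_a}{\lambda_h}\le m+\frac w{\lambda_h}.$$

**Lemma 2.** *For either projection and every admissible $p$,*
$$w^p+\Big(\frac{g}{11L^{3/2}}\Big)^p\le\sum_a\pi_a\sigma_a^p .$$

An upper confidence bound lying several standard deviations above the mean can be destroyed by the projection. Lemma 1 says that a bound lying a small fraction of a standard deviation above the mean survives $H$ backups. Lemma 2 says that every gain is paid for by a loss of uncertainty. It also shows that $w\le\max_a\sigma_a$.

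### 3.3 Regret of Locally Calibrated Beliefs

Given beliefs $\mu_h(s,a)$ and $\sigma_h(s,a)$, define $m_h(s)$, $w_h(s)$ and $g_h(s)$ as above. Let $\bar m_h=\min\{m_h,H\}$ and $\bar m_{H+1}=w_{H+1}=0$.

The beliefs are *locally calibrated* if $\mu_h\ge0$ and there are functions $b_h\ge\epsilon_h\ge0$ such that, at every state-action pair,
$$|\mu_h-r_h-P_h\bar m_{h+1}|\le\epsilon_h,\tag{1}$$
$$\min\{\kappa H,\ \kappa\epsilon_h+P_hw_{h+1}\}\le\sigma_h\le b_h+\big(1+\tfrac1H\big)\big(P_hw_{h+1}^p\big)^{1/p}.\tag{2}$$
Both conditions involve a single transition, and the error in (1) may have either sign.

The basic example is $\sigma_h=\kappa\epsilon_h+P_hw_{h+1}$, with $b_h=\kappa\epsilon_h$. Variances may also be added. The rule $\sigma_h^2=(H+1)\kappa^2\epsilon_h^2+(1+\frac1H)P_hw_{h+1}^2$ satisfies (2) with $p=2$ and $b_h=\sqrt{H+1}\,\kappa\epsilon_h$.

**Theorem 1.** *Let $p$ be admissible, and let $\pi$ be the TS policy of locally calibrated beliefs. For every initial state $s_1$,*
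$$V_1^*(s_1)-V_1^\pi(s_1)\le600\,L^{3/2}H^{1-1/p}\sum_{h=1}^H\|b_h\|_p,$$
*where $\|b_h\|_p=\big(\mathbb E_\pi\,b_h(s_h,a_h)^p\big)^{1/p}$.*

The expectation is taken along the agent's own trajectory. Thus TS either performs well or visits pairs whose local uncertainty is large, however far away they are.

For LIN with $p=L/(L-1)$, we have $H^{1-1/p}\le e$ and $\|b_h\|_p\le e\|b_h\|_1+e^{1-L}\sup b_h$. Up to logarithmic factors and a negligible term, this is the bound $2\sum_h\mathbb E_\pi\epsilon_h$ on which analyses of optimistic value iteration rest [16]. For MM, the factor $H^{1-1/p}$ equals $\sqrt H$.

## 4 Model-Free Updates

### 4.1 Belief Updates on Q-values

Suppose there are $S$ states. We estimate the backup from observed targets, using the stages and reference values of Zhang, Zhou and Ji [17]. Means and standard deviations of targets are averaged, as in Wasserstein Q-learning [18]. Set $L=\log(14SAH^2K^3)$ and $N_0=H^6SA$.

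The visits to each triple $(h,s,a)$ are divided into consecutive *stages* of lengths $\ell_1=H$ and $\ell_{j+1}=\lfloor(1+1/H)\ell_j\rfloor$.

The *reference* $\rho_h(s)$ is zero until $(h,s)$ has been visited $N_0$ times. It is then *frozen* at the average of $\bar m_h(s)$ over those visits. We regard $\rho_{H+1}=0$ as always frozen.

A visit to $(h,s,a)$ with next state $s'$ yields
$$Y=\bar m_{h+1}(s'),\qquad W=w_{h+1}(s'),\qquad R=\rho_{h+1}(s').$$
Suppose that a stage of length $\ell$ ends at the $n$th visit. Write $\langle\cdot\rangle$ for the average over this stage. Write $\bar R$ and $v_R$ for the empirical mean and variance of $R$ over all $n$ visits. We form two estimates with their error radii:
$$y'=\langle Y\rangle,\qquad \epsilon'=7H\sqrt{L/\ell},$$
$$y''=\langle Y-R\rangle+\bar R,\qquad \epsilon''=3\sqrt{\frac{L\langle(Y-R)^2\rangle}{\ell}}+3\sqrt{\frac{L(1+v_R)}n}+\frac{2HSN_0+22H^2L}{\ell}.$$
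Let $(y,\epsilon)$ be the pair with the smaller radius. The update is
$$\mu_h(s,a)\leftarrow\big(r_h(s,a)+y\big)_+,\qquad \sigma_h(s,a)\leftarrow\min\Big\{\kappa H,\ \kappa\epsilon+\big(1+\tfrac1H\big)\langle W\rangle\Big\}.\tag{3}$$

> **Algorithm 1: Q-learning with assumed density backups**
>
> 1. Initialize all means to $0$ and all standard deviations to $\kappa H$.
> 2. In each episode, choose every action by TS and record $Y,W,R$ for every transition.
> 3. After the episode, freeze each reference that has just reached $N_0$ visits, and apply (3) to each triple that has just completed a stage.

Only running sums are needed, so the space complexity is $O(HSA)$.

### 4.2 Regret of the Algorithm

**Theorem 2.** *With either projection, Algorithm 1 has $\mathrm{Reg}(K)=\tilde O(H^3\sqrt{SAK})$. With LIN,*
$$\mathrm{Reg}(K)=\tilde O\big(\sqrt{H^3SAK}+H^9S^3A^2\big).$$

The leading term for LIN matches the minimax lower bound $\Omega(\sqrt{H^3SAK})$ [19] up to logarithms.

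## 5 Demonstration in Discrete MDPs

Consider a deterministic chain in which the agent may continue or exit at each step. Exiting at step $h$ pays $c_h$ and leads to an absorbing state without reward. Continuing pays nothing until step $H$, where it pays $\frac12+\delta$ for a small $\delta>0$.

Only this last reward is uncertain. Its belief is $X\sim\mathcal N(\frac12,(\kappa'\delta)^2)$, where $\kappa'\ge1$ is an inflation factor. All other beliefs are exact backups, $\mu_h=r_h+P_h\bar m_{h+1}$ and $\sigma_h=P_hw_{h+1}$. Conditions (1) and (2) hold with $\kappa'$ in place of $\kappa$, and
$$\sum_h\|b_h\|_p=\kappa'\delta\,\xi^{1/p},\tag{4}$$
where $\xi$ is the probability that TS collects the last reward.

Take $c_H=0$ and $c_h=\frac12+\delta\frac{H-h}{2H}$ for $h<H$. Every exit loses at least $\delta/2$. For $\kappa'=\kappa$, Theorem 1 and (4) give $\xi\ge1/\mathrm{polylog}(H)$ for LIN and $\xi\ge1/(H\,\mathrm{polylog}(H))$ for MM.

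Each part of the backup is needed here, whatever the value of $\kappa'$.

- If $m$ is replaced by $\max_a\mu_a$, continuing has the smaller mean at every $h<H$. Hence $\xi\le2^{1-H}$, as in [5].
- If $w$ is replaced by $0$, continuing at step $H-1$ has the deterministic belief $\frac12+o(\delta)$. Hence $\xi=0$ for small $\delta$.
- If the law of the maximum is propagated without projection, continuing at $h<H$ has belief $\max\{c_{h+1},X\}$. This exceeds $c_h$ only when $X>c_h$. Hence $\xi\le2^{1-H}$, as in [7].

The Gaussian approximation therefore explores exponentially faster than the exact distribution it replaces. Related examples show that Theorem 1 is sharp.

**Theorem 3.** *For all sufficiently large $H$, there are deterministic MDPs with $A=2$ that have the following properties.*

*(a) Fix $0<\alpha<1$ and either projection. There are beliefs, locally calibrated with $\alpha\sqrt{2\log H}$ in place of $\kappa$, for which*
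$$V_1^*(s_1)-V_1^\pi(s_1)\ge\exp(H^{c})\sum_h\|b_h\|_2>0.$$
*The constant $c>0$ and the required size of $H$ depend only on $\alpha$.*

*(b) For MM, there are locally calibrated beliefs for which, with a universal $c>0$,*
$$V_1^*(s_1)-V_1^\pi(s_1)\ge c\sqrt{H/\log H}\,\sum_h\|b_h\|_2>0.$$

## 6 Assumed Density Backups with Function Approximation

Deep ADFQ [2] fits one output for the means and another for the uncertainties. Theorem 1 applies to such a design whenever the two regressions have pointwise error bounds.

We illustrate this with linear MDPs [20]. There are known features $\varphi(s,a)\in\mathbb R^d$ with $\|\varphi\|\le1$. The rewards are $r_h=\varphi^\top\theta_h$ with $\|\theta_h\|\le\sqrt d$. For every bounded measurable $f$, we have $P_hf=\varphi^\top\theta_{h,f}$ with $\|\theta_{h,f}\|\le\sqrt d\sup|f|$.

Before episode $k$, proceed backward in $h$. Let $\varphi_h^j=\varphi(s_h^j,a_h^j)$ and $\Lambda_h=I+\sum_{j<k}\varphi_h^j(\varphi_h^j)^\top$. Compute the ridge estimates
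$$u_h=\Lambda_h^{-1}\sum_{j<k}\varphi_h^j\big(r_h^j+\bar m_{h+1}(s^j_{h+1})\big),\qquad v_h=\Lambda_h^{-1}\sum_{j<k}\varphi_h^j\,w_{h+1}(s^j_{h+1}).$$
Let $L=\log(8dAHK)$ and $\beta=c_0dH\sqrt L$, for a sufficiently large universal constant $c_0$. Act by TS with
$$\epsilon_h=\beta\|\varphi\|_{\Lambda_h^{-1}},\qquad\mu_h=(\varphi^\top u_h)_+,\qquad\sigma_h=\min\{\kappa H,\ (\varphi^\top v_h+2\kappa\epsilon_h)_+\}.$$

**Theorem 4.** *This algorithm has regret $\tilde O(\sqrt{d^3H^4K})$ with LIN and $\tilde O(\sqrt{d^3H^5K})$ with MM.*

The first rate is that of LSVI-UCB [20]. The dependence on $A$ is polylogarithmic.

## 7 Discussion

We showed that independent Gaussian beliefs, sampled afresh at every step, suffice for deep exploration.

**Projection as a source of exploration.** The non-greedy target was proposed in [2] to regularize value updates. Combined with a Gaussian projection, it also carries information about distant uncertainty to the current decision.

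**Choice of projection.** Moment matching is the better approximation in Kullback–Leibler divergence, but linearization gives the better regret inequality. Moment matching lets rarely selected actions inject variance, which subsequent backups convert into overestimation.

**Scope.** Our theorems concern episodic problems and inflated error radii. They do not cover the unmodified ADFQ update, which treats repeated targets as independent observations and need not satisfy (2). Theorem 3 concerns the sharpness of Theorem 1 and is not a lower bound for Algorithm 1. We have not optimized the lower-order term in Theorem 2.

# Appendix

## A Maximum of Gaussian Random Variables

Let $\Psi(t)=\mathbb E(t-Z)_+=\int_{-\infty}^t\Phi(u)\,du$. We use the standard bounds
$$\frac{x}{1+x^2}\,\phi(x)\le\Phi(-x)\le\frac{\phi(x)}x\qquad(x>0).\tag{5}$$

### A.1 Lemma 1

*Proof.* The second inequality is $\pi_a\sigma_a\le w$. The first is immediate if $\sigma_a=0$ or if $a$ is the only action. Otherwise let $\tau=(\max_{b\ne a}Q_b-\mu_a)/\sigma_a$, which is independent of $Z_a$. Since $M=Q_a+\sigma_a(\tau-Z_a)_+$,
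$$m-\mu_a=\sigma_a\,\mathbb E\Psi(\tau),\qquad1-\pi_a=\mathbb E\Phi(\tau).$$

Put $x=\kappa-2\ge1$. The ratio $\Phi(t)/\phi(t)=\int_0^\infty e^{tu-u^2/2}du$ increases with $t$. By (5), for $t\ge-x$ it is at least
$$\frac{x}{1+x^2}\ge\frac1{1+x}\ge\frac1{\lambda_h}.$$
Integrating from $-x$ gives $\Psi(t)\ge(\Phi(t)-\Phi(-x))/\lambda_h$. This also holds for $t<-x$, where the right side is negative.

Since $x^2\ge1+2\log H$, (5) gives $\Phi(-x)\le1/(4Hx)\le1/(H\kappa)\le1/(H\lambda_{h+1})$. Therefore
$$m-\mu_a\ge\frac{\sigma_a}{\lambda_h}\Big(1-\frac1{H\lambda_{h+1}}-\pi_a\Big)=\frac{\sigma_a}{\lambda_{h+1}}-\frac{\pi_a\sigma_a}{\lambda_h}.\qquad\square$$

### A.2 Lemma 2

*Proof.* Let $D=\sum_a\pi_a(1-\pi_a)\sigma_a^p$. We first show that
$$\sum_a\pi_a\sigma_a^p-w^p\ge\frac{p-1}2D.\tag{6}$$
For LIN, this follows from $w^p\le\sum_a\pi_a^p\sigma_a^p$ and $\pi_a^{p-1}\le1-(p-1)(1-\pi_a)$. Both are valid for $1<p\le2$.

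For MM, we have $p=2$ and use the classical Hermite proof of the Gaussian Poincaré inequality. The function $M$ is Lipschitz in $Z$, with $\partial_aM=\sigma_a1\{\hat a=a\}$ almost everywhere. If $M_j$ is its Hermite component of degree $j$, then
$$\sum_{j\ge1}j\,\mathbb EM_j^2=\mathbb E|\nabla M|^2=\sum_a\pi_a\sigma_a^2,\qquad\mathbb EM_1^2=\sum_a\pi_a^2\sigma_a^2.$$
The left side of (6) is thus $\sum_{j\ge2}(j-1)\mathbb EM_j^2\ge\frac12\sum_{j\ge2}j\,\mathbb EM_j^2=D/2$.

Next, write
$$g=\mathbb E\sum_a\sigma_aZ_a\big(1\{\hat a=a\}-\pi_a\big).$$
The weights $t_a=|1\{\hat a=a\}-\pi_a|$ satisfy $\sum_at_a\le2$ and $\mathbb Et_a=2\pi_a(1-\pi_a)$. Let $p'=p/(p-1)\le L$. Hölder's inequality gives
$$g\le\Big(\mathbb E\sum_at_a|Z_a|^{p'}\Big)^{1/p'}(2D)^{1/p}\le2\Big(\mathbb E\max_a|Z_a|^L\Big)^{1/L}D^{1/p}\le2e\sqrt L\,D^{1/p}.$$
The last step uses $A^{1/L}\le e$ and $(\mathbb E|Z_a|^L)^{1/L}\le\sqrt L$. By (6), $D\le2L(\sum_a\pi_a\sigma_a^p-w^p)$. The claim follows because $4e<11$. $\square$

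## B Proofs

### B.1 Total Gain

Consider one or several episodes of TS, with beliefs fixed at the start of each episode. For a function $f_h$, let $f_h^k$ be its value at the state or pair visited at step $h$ of episode $k$, computed from that episode's beliefs. Write
$$\|f_h\|_q=\Big(\mathbb E\sum_k|f_h^k|^q\Big)^{1/q}.$$

**Lemma 3.** *Let $p$ be admissible and $B=\sum_h\|b_h\|_p<\infty$. Suppose that for all $h$,*
$$\|\sigma_h\|_p\le\|b_h\|_p+\big(1+\tfrac1H\big)^2\|w_{h+1}\|_p.$$
*Then $\|w_h\|_p\le8B$ for all $h$, and $\sum_h\|g_h\|_p\le550\,L^{3/2}H^{1-1/p}B$.*

*Proof.* Put $x_h=\|\sigma_h\|_p$ and $y_h=\|w_h\|_p$. Given the history and the current state, the action has law $\pi$. Lemma 2 therefore gives
$$y_h^p+(11L^{3/2})^{-p}\|g_h\|_p^p\le x_h^p.$$
In particular $y_h\le x_h$, and iterating the hypothesis gives $x_h\le e^2B\le8B$. Since $y_{H+1}=0$,
$$\sum_h(x_h-y_h)\le\sum_h(x_h-y_{h+1})\le B+\frac3H\sum_hy_{h+1}\le25B.$$
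Hence $\sum_h(x_h^p-y_h^p)\le p(8B)^{p-1}\,25B\le(50B)^p$. Hölder's inequality over $h$ completes the proof. $\square$

### B.2 Theorem 1

*Proof.* We show by backward induction that, everywhere,
$$Q_h^*\le\mu_h+\sigma_h/\lambda_{h+1},\qquad V_h^*\le\bar m_h+w_h/\lambda_h.\tag{7}$$
The second inequality is trivial at $H+1$. If it holds at $h+1$, then (1) and $\lambda_{h+1}\le\kappa$ give
$$Q_h^*\le\mu_h+(\kappa\epsilon_h+P_hw_{h+1})/\lambda_{h+1}.$$
Also $Q_h^*\le H\le\mu_h+\kappa H/\lambda_{h+1}$. The lower bound in (2) now gives the first inequality in (7). The second follows from Lemma 1, applied to an optimal action, and from $V_h^*\le H$.

By the definition of $g_h$ and (1),
$$\bar m_h(s)\le g_h(s)+\sum_a\pi_a\,(r_h+\epsilon_h+P_h\bar m_{h+1})(s,a).$$
Iterating this along $\pi$ and using (7) yields
$$V_1^*(s_1)-V_1^\pi(s_1)\le w_1(s_1)+\sum_h\big(\|g_h\|_1+\|b_h\|_1\big).$$
We may assume that $\sum_h\|b_h\|_p$ is finite. The upper bound in (2) and Minkowski's inequality verify the hypothesis of Lemma 3 for one episode. In that case $\|\cdot\|_1\le\|\cdot\|_p$, and the theorem follows. $\square$

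### B.3 Theorem 2

*Proof.* **Step 1: concentration.** Let $X_i$ be at most $K$ adapted variables with $|X_i|\le\bar x$. Let $\mathbb E_i$ denote expectation given the history before $X_i$. With probability at least $1-2Ke^{-L}$,
$$\Big|\sum_i(X_i-\mathbb E_iX_i)\Big|\le3\sqrt{L\textstyle\sum_iX_i^2}+4\bar xL.\tag{8}$$

To see this, note that $e^{u-u^2}\le1+u$ for $|u|\le\frac12$. Hence $\exp\sum_i(tX_i-t\mathbb E_iX_i-t^2X_i^2)$ is a supermartingale for $|t|\le1/(2\bar x)$. By a union bound, the left side of (8) is at most $t\sum X_i^2+L/t$ for all $t=2^{-j}/\bar x$ with $1\le j\le K$. Choosing the largest such $t$ that does not exceed $\sqrt{L/\sum X_i^2}$ gives (8).

Fix a triple $(h,s,a)$ and index its visits by $i$, setting all variables to zero for visits that do not occur. Let $k_i$ be the episode of visit $i$, and let $\mathbb E_i$ average over its next state $s_i'$. Let $U_i$ indicate that the reference at $s_i'$ is not yet frozen. Apply (8):

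- to $Y$, $V_{h+1}^*(s')$, $Y-R$ and $W$, over each stage;
- to $U$ and to $R-j$ for $j=0,\dots,H$, over all visits up to the end of each stage.

There are at most $7SAH^2K$ applications in total. They all hold on an event $\mathcal E$ with $\Pr(\mathcal E^c)\le1/K$.

On $\mathcal E$, each completed stage satisfies
$$|y'-\langle\mathbb E_iY_i\rangle|\le\epsilon',\qquad|\langle V^*_{h+1}(s_i')\rangle-P_hV_{h+1}^*|\le\epsilon',\tag{9}$$
$$\langle\mathbb E_iW_i\rangle\le\big(1+\tfrac1H\big)\langle W\rangle+7\kappa H^2L/\ell,\tag{10}$$
$$|y''-\langle\mathbb E_iY_i\rangle|\le\epsilon''-7H^2L/\ell.\tag{11}$$
Inequality (9) follows from (8) if $\ell\ge L$ and is trivial otherwise. Inequality (10) follows from (8), $W_i^2\le\kappa HW_i$, and the arithmetic-geometric mean inequality.

For (11), apply (8) to $Y-R$, and to $R-j$ with $|j-\bar R|\le1$. These two deviations total at most the first two terms of $\epsilon''$ plus $8HL/\ell$. It remains to compare the averages of $\mathbb E_iR_i$ over the stage and over all $n$ visits. For $i\le n$,
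$$0\le P_h\rho_{h+1}^{k_n}(s,a)-\mathbb E_iR_i\le H\,\mathbb E_iU_i,$$
where $\rho^{k_n}$ is the reference function in episode $k_n$. Since $\sum_iU_i\le SN_0$, (8) gives $\sum_{i\le n}\mathbb E_iU_i\le2SN_0+7L$. The two averages thus differ by at most $H(2SN_0+7L)/\ell$, which proves (11).

**Step 2: on $\mathcal E$, (7) holds in every episode.** We use backward induction on $h$, for all episodes at once. As in B.2, it suffices to prove the first inequality, and this is immediate when $\sigma_h=\kappa H$.

Otherwise, consider the last update of the triple. If it used $y'$, then (9) and the induction hypothesis give
$$Q_h^*\le r_h+y'+\epsilon'+\langle W\rangle/\lambda_{h+1}.$$
If it used $y''$, the induction hypothesis, (10) and (11) give
$$Q_h^*\le r_h+\langle\mathbb E_iY_i\rangle+\frac{\langle\mathbb E_iW_i\rangle}{\lambda_{h+1}}\le r_h+y''+\frac{\kappa\epsilon''+(1+\frac1H)\langle W\rangle}{\lambda_{h+1}}.$$
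In both cases (3) implies $Q_h^*\le\mu_h+\sigma_h/\lambda_{h+1}$.

**Step 3: a recursion for the regret.** At a given episode, step and state, define
$$\Delta=(\bar m-V^*)_+,\qquad\Gamma=\sum_a\pi_a(V^*-Q_a^*).$$
Telescoping $V^*$ along each episode gives $\mathrm{Reg}(K)=\sum_h\|\Gamma_h\|_1$. We claim that on $\mathcal E$,
$$\Delta+\Gamma\le g+\frac wH+\sum_a\pi_a(\mu_a-Q_a^*)_+.\tag{12}$$

Let $u_a=Q_a^*-\mu_a$, and let $a$ be optimal. If $u_a\le0$, then $V^*\le m$. If $u_a>0$, multiply the inequality
$$\sigma_a/\lambda_{h+1}-\pi_a\sigma_a/\lambda_h\le m-\mu_a$$
by $u_a\lambda_{h+1}/\sigma_a$, which is at most $1$ by (7). Since $m\ge\mu_a$ and $\pi_au_a\le\pi_a\sigma_a\le w$, we obtain
$$V^*-m\le\pi_au_a\lambda_{h+1}/\lambda_h\le\pi_au_a+w/H.$$
In either case, $(V^*-m)_+\le\sum_b\pi_b(u_b)_++w/H$. Adding the identity $m-V^*=g-\sum_b\pi_bu_b-\Gamma$ proves (12).

Consider the triple visited at step $h$ of episode $k$. If it has completed a stage, let $b_h^k=\kappa\epsilon$ be taken from its last update, and let $(T_hf)^k$ be the average of $f^j$ over the episodes $j$ of that stage. Otherwise put $b_h^k=\kappa H$ and $(T_hf)^k=0$.

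An episode in a stage of length $\ell$ enters at most $(1+\frac1H)\ell$ such averages, each time with weight $1/\ell$. Jensen's inequality gives $\|T_hf\|_q\le(1+\frac1H)\|f\|_q$ for $q\ge1$. By (3),
$$\sigma_h\le b_h+\big(1+\tfrac1H\big)T_hw_{h+1},$$
so Lemma 3 applies for every admissible $p$.

On $\mathcal E$, (9) and (11) give
$$(\mu_h-Q_h^*)_+\le b_h+T_h(P_h\Delta_{h+1}).\tag{13}$$
The left sides of (12) and (13) never exceed $2H$, so both hold everywhere after adding $2H1_{\mathcal E^c}$ on the right. Moreover, $\|1_{\mathcal E^c}\|_q\le1$, and $\|b_h\|_q\ge\kappa H\ge3H$ because of the first episode. Taking norms and using conditional Jensen's inequality,
$$\|\Delta_h+\Gamma_h\|_q\le\|g_h\|_q+\tfrac1H\|w_h\|_q+3\|b_h\|_q+\big(1+\tfrac1H\big)\|\Delta_{h+1}\|_q.\tag{14}$$

For $q=1$ the left side equals $\|\Delta_h\|_1+\|\Gamma_h\|_1$. Multiply by $(1+\frac1H)^{h-1}$ and sum over $h$, so that the $\Delta$ terms telescope. Lemma 3 and $\|f\|_1\le K^{1-1/p}\|f\|_p$ then give
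$$\mathrm{Reg}(K)\lesssim(HK)^{1-1/p}\sum_h\|b_h\|_p.\tag{15}$$

**Step 4: the bound for either projection.** Since $\ell_{j+1}\ge(1+\frac1{2H})\ell_j$, a triple completes at most $J=1+3H\log K$ stages. A stage of length $\ell$ determines $b_h$ in at most $2\ell$ episodes. Using $\epsilon\le\epsilon'$,
$$\|b_h\|_2^2\le SA\kappa^2(H^3+98JH^2L)\lesssim H^3SA.$$
Now (15) with $p=2$ proves the first assertion.

**Step 5: accuracy of the reference.** Lemma 3 with $p=2$ and (14) with $q=2$ give $\|\Delta_h\|_2+\|w_h\|_2\lesssim H^3\sqrt{SA}$. By (7), $|\bar m_h-V_h^*|\le\Delta_h+w_h+H1_{\mathcal E^c}$. Hence $\|\bar m_h-V_h^*\|_2^2\lesssim N_0$.

By Jensen's inequality, the squared error of any frozen reference at step $h$ is at most $N_0^{-1}\sum_k(\bar m_h^k-V_h^*(s_h^k))^2$. At most $SN_0$ episodes meet an unfrozen reference at step $h$. Therefore
$$\|\rho_h-V_h^*\|_2^2\le H^2SN_0+\frac K{N_0}\|\bar m_h-V_h^*\|_2^2\lesssim K',\qquad K'=K+H^8S^2A.$$
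It follows that $\|\bar m_h-\rho_h\|_2^2\lesssim K'$ as well.

**Step 6: the bound for LIN.** Take $p=L/(L-1)$, so that $(HK)^{1-1/p}\le e$. Since $b_h\le7\kappa H\sqrt L\le7\sqrt L\,\|b_h\|_1$, we have $\|b_h\|_p\le(7\sqrt L)^{1/L}\|b_h\|_1\le4\|b_h\|_1$. By (15),
$$\mathrm{Reg}(K)\lesssim H^3SA+\mathbb E\sum_{\text{stages}}\ell\,\epsilon'',$$
where the sum runs over the at most $HSAJ$ completed stages. We bound the three terms of $\epsilon''$ in turn.

*First term.* By Cauchy–Schwarz, its contribution is
$$\lesssim\mathbb E\sum_{\text{stages}}\sqrt{\ell\langle(Y-R)^2\rangle}\le\Big(HSAJ\sum_h\|\bar m_{h+1}-\rho_{h+1}\|_2^2\Big)^{1/2}\lesssim\sqrt{H^3SAK'}.$$

*Second term.* For each triple let $G=\sum_i\big(1+(R_i-P_hV_{h+1}^*(s,a))^2\big)$, summed over all its visits. Then $n(1+v_R)\le G$ at every stage, and $\sum\ell/n\le1+\log K$ over the stages of the triple. The contribution is therefore
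$$\lesssim\mathbb E\sum_{\text{triples}}\sqrt G\le\Big(HSA\;\mathbb E\sum_{\text{triples}}G\Big)^{1/2}.$$
Within one episode, put $v_h=V_h^*(s_h)$ and $z_h=P_hV_{h+1}^*(s_h,a_h)$, so that $0\le z_h\le v_h\le H$. Then
$$\mathbb E\sum_h(v_{h+1}-z_h)^2=\mathbb E\sum_h(v_{h+1}^2-z_h^2)\le\mathbb E\sum_h(v_h^2-z_h^2)\le2H\,\mathbb E\sum_h(v_h-z_h)\le2H^2.$$
Together with Step 5, this gives $\mathbb E\sum G\lesssim H^2K'$. The contribution is again $\lesssim\sqrt{H^3SAK'}$.

*Third term.* Its contribution is at most $HSAJ(2HSN_0+22H^2L)\lesssim H^9S^3A^2$.

Finally, $\sqrt{H^3SAK'}\le\sqrt{H^3SAK}+H^9S^3A^2$. $\square$

### B.4 Theorem 3

*Proof of (a).* Use the chain of Section 5 with $\kappa'=\alpha\sqrt{2\log H}$. Let $\alpha'=(1+\alpha)/2$ and $z=\alpha'\sqrt{2\log H}$. Write $\mathcal N(\mu_h,\sigma_h^2)$ for the belief on continuing. Choose the exit rewards backward in $h$ as $c_h=\mu_h-z\sigma_h$. All deviations from $\frac12$ scale with $\delta$, so for small $\delta$ the rewards lie in $[0,1]$ and no mean is clipped.

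At step $h$, the maximum is $\mu_h+\sigma_h\max\{Z,-z\}$. Let $\psi=\Psi(-z)=\phi(z)-z\Phi(-z)$. By (5), $z\psi\le\Phi(-z)$. Direct integration gives
$$\mathbb E\max\{Z,-z\}=\psi,\qquad\mathbb E\max\{Z,-z\}^2=1-\Phi(-z)-z\psi\le(1-z\psi)^2.$$
For both projections, it follows that $\mu_{h-1}=\mu_h+\psi\sigma_h$ and $\sigma_{h-1}\le(1-z\psi)\sigma_h$. Summing the geometric series,
$$c_h\le\mu_h\le\tfrac12+\sigma_H/z=\tfrac12+\delta\alpha/\alpha'.$$
Thus $V_1^*-V_1^\pi\ge(1-\xi)(1-\alpha/\alpha')\delta$. On the other hand,
$$\xi=\Phi(z)^H\le\exp\big(-H^{1-\alpha'^2-o(1)}\big).$$
Comparing with (4) proves (a) for any $0<c<1-\alpha'^2$. $\square$

*Proof of (b).* Arrange $n=\lfloor(H-1)/2\rfloor$ blocks in a row. Each block begins with a state whose two actions both lead to a fork. At fork $j$, the agent continues or exits. Exit $j$ leads through single-action states to a reward $c_j$ at step $H$. Passing all forks leads in the same way to a reward $\frac12$. All other rewards are zero.

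All means are exact backups. At the terminal pairs of the exits, put $\sigma_H=b_H=\delta$ and $\epsilon_H=\delta/\kappa$. Elsewhere put $b_h=\epsilon_h=0$ and $\sigma_h=P_hw_{h+1}$. These beliefs are locally calibrated, all standard deviations are at most $\delta$, and $\sum_h\|b_h\|_2\le\delta$.

Define $z$ by $\Phi(-z)=1/H$ and proceed backward. At fork $j$, let $X$ be the belief on continuing and $\nu_j$ its mean. Put $\varsigma^2=\operatorname{Var}X+\delta^2\in[\delta^2,2\delta^2]$, and choose $c_j=\nu_j-z\varsigma$. Small $\delta$ again keeps the rewards in $[0,1]$.

TS exits at this fork with probability $1/H$. The maximum there is $X+\varsigma(Z-z)_+$, where $Z$ is a standard Gaussian that is jointly Gaussian with $X$. Counting only Hermite components of degree at least two, to which $X$ does not contribute, its variance is at least
$$\varsigma^2\big(\operatorname{Var}[(Z-z)_+]-H^{-2}\big)\ge\frac{\delta^2}{2H\log H}$$
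for large $H$. Here we used $\mathbb E(Z-z)_+^2\sim2\Phi(-z)/z^2$, $\mathbb E(Z-z)_+\le\Phi(-z)/z$ and $z^2\sim2\log H$.

The two identical actions before the fork raise the mean by at least half this standard deviation, since $\mathbb E\max\{Z_1,Z_2\}>\frac12$. Hence $\nu_{j-1}\ge\nu_j+\delta/\sqrt{8H\log H}$. As $\nu_n=\frac12$,
$$V_1^*\ge c_1\ge\frac12+\frac{(n-1)\delta}{\sqrt{8H\log H}}-\sqrt2\,z\delta.$$
TS passes all forks and receives $\frac12$ with probability $(1-1/H)^n\ge\frac12$. No trajectory earns more than $V_1^*$. Therefore $V_1^*-V_1^\pi\ge\frac12(c_1-\frac12)$, which proves (b). $\square$

### B.5 Theorem 4

*Proof.* We use Lemma D.4 of [20]. Let $\mathcal V$ be a class of functions bounded by $H$ that has a $1/K$-cover of size $N$ in the supremum norm. For fixed $h$, with probability at least $1-\delta$, for all $k\le K$ and $f\in\mathcal V$,
$$\Big\|\sum_{j<k}\varphi_h^j\big(f(s_{h+1}^j)-P_hf(s_h^j,a_h^j)\big)\Big\|^2_{\Lambda_h^{-1}}\le4H^2\Big(\frac d2\log(K+1)+\log\frac N\delta\Big)+8.\tag{16}$$

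Let $\mathcal V$ consist of all functions $\bar m_h$ and $w_h/\kappa$ that the algorithm can produce. They take values in $[0,H]$.

If every $\mu_a$ and $\sigma_a$ changes by at most $t$, then $M$ changes by at most $t(1+\sqrt A)$ in root mean square. The same bound holds for $m$ and $w$, because $m$ is the mean of $M$ and $w$ is the norm of a fixed orthogonal projection of $M$.

The beliefs are determined by $u_h$, $v_h$ and $G=\beta^2\Lambda_h^{-1}$. These satisfy $\|u_h\|,\|v_h\|\le\kappa HK$ and $\|G\|_F\le\beta^2\sqrt d$. Also $\big|\|\varphi\|_G-\|\varphi\|_{G'}\big|\le\|G-G'\|_F^{1/2}$. Covering the parameters gives $\log N=O(d^2(L+\log c_0))$.

Take $\delta=1/(HK)$ in (16). With probability at least $1-1/K$, for all $h$ and $k$,
$$|\varphi^\top u_h-r_h-P_h\bar m_{h+1}|\le\Big(O\big(dH\sqrt{L+\log c_0}\big)+(H+1)\sqrt d\Big)\|\varphi\|_{\Lambda_h^{-1}}\le\epsilon_h,$$
provided that $c_0$ is large enough. The second term in parentheses is the ridge bias. In the same way, $|\varphi^\top v_h-P_hw_{h+1}|\le\kappa\epsilon_h$.

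On this event, the beliefs of every episode are locally calibrated with $b_h=3\kappa\epsilon_h$. The complementary event adds at most $H$ to the regret. The elliptical potential inequality gives
$$\sum_k\|\varphi_h^k\|^2_{\Lambda_h^{-1}}\le2d\log(1+K),$$
where $\Lambda_h$ is the matrix of episode $k$. Apply Theorem 1 in each episode, bound its $p$-norms by $2$-norms, and use Cauchy–Schwarz over episodes. This yields
$$\mathrm{Reg}(K)\lesssim H+H^{1-1/p}\,H\beta\sqrt{dK}\lesssim H^{1-1/p}\sqrt{d^3H^4K}.$$
Take $p=L/(L-1)$ for LIN and $p=2$ for MM. $\square$
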